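\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\jet}{\operatorname{jet}}

\title{{\Large\bfseries Gating Enables Every Curvature:\\ The Sharp Width for Geometric Universality in Attention}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gated attention block can produce a curved representation manifold where its ungated counterpart is flat. The known witness, due to Bathula and Joshi, is a patch of the two-sphere, obtained by feeding the gate a nonlinear function designed for that target. We show that the ordinary gate, whose pre-activation is linear in the token, produces every local Riemannian geometry to any finite order. This holds in every dimension $d\ge2$, for every nonconstant smooth gate function, and for every fixed nondegenerate attention pattern. The least output width at which one head realizes all $d$-dimensional metrics to order $r\ge 2$ is
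\[
\frac{r-1}{4\,(r+1)!}\,d^{\,r+1}+O_r\bigl(d^{\,r+\frac1{r+1}}\bigr).
\]
In particular, realizing all curvature tensors takes width $d^3/24+O(d^{7/3})$, whereas positive curvature takes width exactly $d+1$. On the same inputs, every ungated head is flat. For the logistic gate, we also approximate any metric arbitrarily well on a patch that does not depend on the accuracy.
\end{abstract}

\section{Introduction}

A multiplicative gate is now a common addition to the attention layer of \cite{vaswani}. It rescales each output coordinate by a sigmoid of a linear function of the current token. Its benefits have been documented empirically \cite{qiu} and analyzed statistically \cite{nguyen}.

Bathula and Joshi \cite{bj} proposed measuring the effect of the gate through the Fisher--Rao geometry of the output. Their main result \cite[Theorems 3.5 and 3.7]{bj} exhibits a block whose ungated output is flat and whose gated output is a patch of the unit two-sphere. They also show that positive curvature survives perturbation, and that non-flatness is generic among all $C^2$ gate functions. In their construction the attention weights are uniform, and the gate receives the input $\sigma^{-1}(s/Y)$, where $s$ parametrizes the desired sphere and $Y$ is the ungated output. The target geometry is therefore encoded in the gate input. This leaves open which geometries the weights of a block can produce by themselves, and at what cost.

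Universal approximation does not answer this question. In the model of \cite{bj} no linear map follows the gate, so with a linear gate each output coordinate is a single gated unit. For pointwise activations the analogous question has a negative answer. The metric of such a layer has totally symmetric first derivatives \cite{zv}, so it is a Hessian metric, and Hessian metrics have restricted curvature \cite{aa}.

We answer the question for gated attention. Our contributions are as follows.
\begin{itemize}
\item We obtain positive sectional curvature from a linear gate in every dimension $d\ge2$, at the least possible width $d+1$ (Theorem~\ref{thm:witness}).
\item We prove that one gated head realizes every Riemannian metric to any finite order. The inputs, the query and key matrices, and the gate function are all fixed before the target is chosen (Theorem~\ref{thm:main}).
\item We determine the width this requires at every order, including the leading constant (Corollary~\ref{cor:width}).
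\item We prove approximation on a fixed patch (Theorem~\ref{thm:patch}), and show that exact realization of all metrics is impossible (Corollary~\ref{cor:noexact}).
\end{itemize}

\paragraph{Representation-level implication.}
In dimension $d\ge5$ there are three distinct levels of expressivity. An ungated head yields only the zero curvature tensor. A head followed by a pointwise nonlinearity yields a null set of curvature tensors, however wide it is. A gated head yields all of them, using asymptotically one weight per degree of freedom.

The sharp constant uses two ideas from the study of tensor rank. The first is that a decomposition of zero with surjective differential gives a decomposition of every tensor. Buczy\'nski and Micha{\l}ek \cite{bm} used it to remove, for three-way tensors, the factor two between generic and maximal rank in \cite{bt}. The second is the stationarity lemma of Taveira Blomenhofer and Casarotti \cite{bc}, which extends arguments of {\AA}dlandsvik and Nenashev. Our setting differs in two ways. The tensors are defined only modulo changes of coordinates, and at second order the summands all have the same sign, so they must be balanced against a positively curved base point. The proof of Theorem~\ref{thm:patch} also uses Fourier superposition of sigmoidal units, in the spirit of \cite{barron}.

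\section{Preliminaries}

\subsection{Notations}

\paragraph{Linear algebra.}
Throughout, $d\ge2$, the standard basis vectors are $e_i$, and $\B$ is the closed unit ball of $\R^d$. The symbol $\odot$ is the coordinatewise product. For $w,x,y\in\R^d$ we abbreviate $w_x=w\cdot x$ and $w_y=w\cdot y$.

\paragraph{Metrics and jets.}
We write $g(x;y)$ for the value of a symmetric $2$-tensor $g$ at the point $x$ on the pair $(y,y)$. Its Taylor polynomial of degree $r$ at $x=0$ is $\jet_r g$. We put $\delta=y\cdot\nabla_x$.

\paragraph{Fisher--Rao geometry.}
As in \cite{bj}, a representation $\mu$ with values in $\R^D$ is the mean of the Gaussian $\mathcal N(\mu,I_D)$. Its Fisher--Rao metric is the Euclidean pullback $g_\mu=|\delta\mu|^2$.

\paragraph{Two constants.}
For $r\ge2$ let
\[
\kappa_r=\frac{r-1}{4\,(r+1)!},\qquad
N_r(d)=\binom{d+1}2\binom{d+r}r-d\binom{d+r+1}{r+1}+d .
\]
The number $N_r(d)$ is the dimension of the space of $r$-jets of metrics, minus that of the space of $(r+1)$-jets of diffeomorphisms fixing $0$. Expanding the binomial coefficients gives $N_r(d)=2\kappa_r d^{r+2}+O_r(d^{r+1})$.

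\subsection{Problem Setup and Formulation}

\paragraph{Attention architecture.}
An \emph{input family} is a sequence of tokens $X_i(\phi)=(1,x_i(\phi))\in\R^{d+1}$, $1\le i\le n$, depending smoothly on $\phi$ near $0\in\R^d$. The constant coordinate supplies biases. We fix a position $j$ and use one head of dimension $d+1$:
\[
Y=\sum_{i=1}^n\alpha_{ji}\,X_iW_VW_O\in\R^D,\qquad
\alpha_{ji}=\operatorname{softmax}_i\bigl(X_jW_QW_K^\top X_i^\top\bigr).
\]
We call $D$ the \emph{width}.

\paragraph{Gated attention.}
Fix any nonconstant smooth function $\sigma:\R\to(0,1)$. The gated output is
\[
\mu=Y\odot\sigma(X_jW_G),\qquad W_G\in\R^{(d+1)\times D}.
\]
Put $z=\sum_i\alpha_{ji}x_i$ and $q=x_j$. As $W_V,W_O,W_G$ vary, the gated outputs are exactly the maps with coordinates
\begin{equation}\label{eq:block}
\mu_\nu(\phi)=\bigl(a_\nu+b_\nu\cdot z(\phi)\bigr)\,\sigma\bigl(c_\nu+w_\nu\cdot q(\phi)\bigr),\qquad 1\le\nu\le D,
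\end{equation}
where $a_\nu,c_\nu\in\R$ and $b_\nu,w_\nu\in\R^d$. We call each coordinate a \emph{unit}.

An input family together with $W_Q,W_K$ is a \emph{pattern}. A pattern is \emph{nondegenerate} if $z$ and $q$ have invertible Jacobians at $0$. The \emph{uniform pattern} has $x_i(\phi)=\phi+x_i(0)$ for all $\phi\in\R^d$ and $W_Q=W_K=0$. It is nondegenerate, and its gated outputs are the maps
\begin{equation}\label{eq:uniform}
\mu_\theta(x)=\bigl((a_\nu+b_\nu\cdot x)\,\sigma(c_\nu+w_\nu\cdot x)\bigr)_{\nu\le D},\qquad \theta=(a_\nu,b_\nu,c_\nu,w_\nu)_{\nu\le D}.
\end{equation}
We write $G_\theta=|\delta\mu_\theta|^2$.

\paragraph{Problem formulation.}
Let $(M,g)$ be a smooth $d$-dimensional Riemannian manifold and let $o\in M$. We say that $\mu$ \emph{realizes $(M,g,o)$ to order $r$} if there is a local diffeomorphism $\psi$ with $\psi(0)=o$ and
\[
\jet_r g_\mu=\jet_r\psi^*g .
\]
The curvature tensor of $g_\mu$ at $0$ and its first $r-2$ covariant derivatives then agree exactly with those of $g$ at $o$. We ask which geometries can be realized in this sense, and how large $D$ must be.

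\section{Main Results}

We begin with the ungated baseline and a curved witness, and then state the general theorem. The proofs are in the appendix. The baseline is the observation of \cite[Theorem 3.1]{bj}, adapted to our inputs.

\begin{lemma}[Flatness of ungated attention]\label{lem:flat}
For every input family, every width and all weights, $g_Y$ is flat wherever $Y$ is an immersion.
\end{lemma}

\begin{remark}[Pointwise nonlinearities]
Suppose the gate is replaced by a smooth pointwise function $\rho$, such as the SiLU used in the ablation of \cite{bj}. Wherever $\rho(Y)$ is an immersion, $z$ is a local coordinate system. In it the metric is the Hessian of $\sum_\nu F(a_\nu+b_\nu\cdot z)$, where $F''=(\rho')^2$. By \cite[Proposition 1]{aa}, the curvature tensor of a Hessian metric is, in an orthonormal frame, a fixed quadratic function of a symmetric $3$-tensor. For $d\ge5$ the space of such tensors has dimension $\binom{d+2}3<d^2(d^2-1)/12$. All widths together therefore give only a null set of curvature tensors.
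\end{remark}

\paragraph{Curvature from a linear gate.}
One extra output coordinate is enough for positive curvature.

\begin{theorem}[Positive curvature at the least width]\label{thm:witness}
Take the uniform pattern, $D=d+1$ and $\eta>0$. For a nonempty open set of parameters $\theta$, the map $\mu_\theta$ is an immersion near $0$ with all sectional curvatures in $(1-\eta,1+\eta)$. For $D\le d$, every gated output is flat wherever it is an immersion.
\end{theorem}

\begin{remark}[A sign obstruction]
The Hessian of a unit in \eqref{eq:uniform} is the symmetrized product of $w_\nu$ with another vector, so its determinant on any plane is nonpositive. At a point where $G_\theta$ is nondegenerate and its first derivatives vanish, the Hessian of $\mu_\theta$ is normal to the image. The Gauss equation then makes all sectional curvatures nonpositive. Hence no width produces the round metric in normal coordinates, and the map $\psi$ in our definition is essential.
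\end{remark}

\paragraph{From one witness to all geometries.}
Up to a change of coordinates, there is no obstruction of any finite order.

\begin{theorem}[The full curvature gap inside content-aware attention]\label{thm:main}
For every $r\ge2$ there is a constant $C_r$ such that the following hold for every $d\ge 2$, every nonconstant smooth $\sigma:\R\to(0,1)$ and every nondegenerate pattern.
\begin{enumerate}
\item[(i)] \textbf{Every geometry is realized.} Suppose
\[
D\ge\kappa_r\,d^{\,r+1}+C_r\,d^{\,r+\frac1{r+1}}.
\]
For every pointed $d$-dimensional Riemannian manifold $(M,g,o)$ there are $W_V,W_O,W_G$ such that the gated output realizes $(M,g,o)$ to order $r$, while the ungated output is a flat immersion near $0$.
\item[(ii)] \textbf{The width is asymptotically optimal.} Suppose
\[
2(d+1)D+(d+1)^2<N_r(d).
\]
Then the $r$-jets of metrics on $(\R^d,0)$ that are realized to order $r$ form a null set. This remains true if $W_Q$ and $W_K$ are also allowed to vary.
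\end{enumerate}
\end{theorem}

\begin{corollary}[Sharp width]\label{cor:width}
For every nondegenerate pattern, the least width that realizes all $d$-dimensional geometries to order $r$ is $\kappa_rd^{r+1}+O_r(d^{\,r+\frac1{r+1}})$. The least width at which every algebraic curvature tensor occurs at $0$, up to linear isometry, is $d^3/24+O(d^{7/3})$.
\end{corollary}

\paragraph{From a point to a patch.}
Theorem~\ref{thm:main} controls the metric near one point. The next result controls it on an open set that stays fixed as the error tends to zero.

\begin{theorem}[Approximation on a fixed patch]\label{thm:patch}
Take the uniform pattern and $\sigma(t)=1/(1+e^{-t})$. For every $(M,g,o)$ and every $r\ge2$ there is an embedding $\psi:\B\to M$ with $\psi(0)=o$ such that
\[
\inf_{D,\theta}\ \|G_\theta-\psi^*g\|_{C^r(\B)}=0 .
\]
\end{theorem}

The infimum cannot in general be attained.

\begin{corollary}[No exact universality]\label{cor:noexact}
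Fix $\sigma$ and an input family. There is a smooth metric $g$ near $0\in\R^d$ such that, for all widths and weights, the germ of $g_\mu$ at $0$ is not isometric to the germ of $g$ at $0$.
\end{corollary}

\begin{remark}[Comparison with a free gate input]
If the gate input may be designed for the target, as in \cite{bj}, exact realization follows from Nash's theorem \cite{nash}. Embed $(\B,g)$ isometrically by a map $F$ with positive coordinates, choose an affine $Y>F$, and feed $\sigma^{-1}(F/Y)$ to the logistic gate. The content of the results above is that they use no such freedom.
\end{remark}

\section{Conclusion}

On inputs where every ungated head is flat, a linear gate produces every Riemannian geometry to any finite order. The width it needs is asymptotically the one forced by counting parameters. These results are local and concern a single head. They give no bound on the size of the weights and make no claim about training. We leave open whether a linear gate of finite width can give constant nonzero curvature on an open set, and whether the patch in Theorem~\ref{thm:patch} can be prescribed.

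\appendix
\section{Appendix}

A \emph{regular zero} of a smooth map is a zero at which its differential is surjective. We repeatedly use the following form of the implicit function theorem.

\medskip\noindent
\textbf{Persistence.} If $F_\varepsilon(u)$ is smooth in $(\varepsilon,u)$ and $u_0$ is a regular zero of $F_0$, then for all small $\varepsilon$ the map $F_\varepsilon$ has a regular zero $u_\varepsilon$, with $u_\varepsilon\to u_0$ as $\varepsilon\to0$.
\medskip

The plan is to realize the \emph{flat} metric at a regular zero of the realization equation (Lemma~\ref{lem:regular}). Every metric becomes nearly flat after rescaling, so persistence then gives all of them.

\subsection{Auxiliary Results}

\subsubsection{Properties of the gate}

\begin{lemma}\label{lem:gate}
\begin{enumerate}
\item[(a)] For $v,w\in\R^d$ and $\lambda\in\R$ there is a unit $f[v,w,\lambda]$ of the form \eqref{eq:uniform} whose gradient at $0$ is $v$ and whose Hessian at $0$ is the bilinear form $v_xw_y+w_xv_y+\lambda w_xw_y$. Its parameters depend polynomially on $(v,w,\lambda)$.
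\item[(b)] For every $l\ge1$, the $l$-th derivative of $(\sigma')^2$ takes both positive and negative values.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $1/\sigma$ is positive and nonconstant, hence not affine. So $(1/\sigma)''\ne0$ on some interval, and that interval contains a point $c$ with $\sigma'(c)\neq0$. Write $\sigma_i=\sigma^{(i)}(c)$ and
\[
\tau=\frac{\sigma_0^2\sigma_2}{\sigma_1^2}-2\sigma_0=-\frac{\sigma_0^4}{\sigma_1^2}\,(1/\sigma)''(c)\ne0 .
\]
Define
\begin{equation}\label{eq:unit}
f[v,w,\lambda]=(a+b_x)\,\sigma\Bigl(c+\frac{\sigma_0}{\sigma_1}w_x\Bigr),\qquad a=\frac\lambda\tau,\quad b=\frac v{\sigma_0}-aw .
\end{equation}
Its gradient is $\sigma_0(b+aw)=v$. Its Hessian is
\[
\sigma_0(b_xw_y+w_xb_y)+a\sigma_2\sigma_0^2\sigma_1^{-2}w_xw_y=v_xw_y+w_xv_y+a\tau w_xw_y .
\]

(b) Let $h=(\sigma')^2$ and suppose $h^{(l)}$ does not change sign. Then $h^{(l-1)}$ is monotone. A function that is monotone near an end of $\R$ eventually stops changing sign there. Descending through the derivatives, we find that $h$ is monotone near both ends. Its limits are $0$ because $\sigma$ is bounded.

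The differences $\sum_i(-1)^{l-i}\binom li h(c+it)$, $t>0$, are integrals of $h^{(l)}$ against positive measures, so they cannot take both signs. Choose $c_*$ with $h(c_*)>0$, take $c=c_*$ or $c=c_*-t$, and let $t\to\infty$. The two limits are $(-1)^lh(c_*)$ and $(-1)^{l-1}l\,h(c_*)$, a contradiction.
\end{proof}

\subsubsection{Taylor coefficients modulo changes of coordinates}

Let $\cP_{k,l}$ be the space of polynomials that are homogeneous of degree $k$ in $x$ and of degree $l$ in $y$. The $r$-jets of symmetric $2$-tensors form the space $\bigoplus_{k\le r}\cP_{k,2}$. Define
\[
\cQ_k=\cP_{k,2}/\delta\cP_{k+1,1},\qquad E_k(w,b)=[w_x^kb_y^2]\in\cQ_k,\qquad S=\sum_{i<l}E_2(e_i,e_l),
\]
where brackets denote classes in the quotient. We have $\cQ_0=\cQ_1=0$, since
\[
y_iy_l=\delta(x_iy_l),\qquad 2x_iy_ly_m=\delta(x_ix_ly_m+x_ix_my_l-x_lx_my_i).
\]
For $k\ge2$, expanding $\delta(w_x^kb_xb_y)$ and $\delta(w_x^{k-1}b_x^2w_y)$ gives
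\begin{equation}\label{eq:classes}
[w_x^{k-1}b_xb_yw_y]=-\frac1kE_k(w,b),\qquad [w_x^{k-2}b_x^2w_y^2]=\frac2{k(k-1)}E_k(w,b).
\end{equation}
Also $[w_x^kw_yv_y]=0$ for every $v$, so $E_k(w,b+\lambda w)=E_k(w,b)$. In particular $E_2$ is symmetric, $E_2(w,w)=0$, and
\begin{equation}\label{eq:squares}
[(b_xw_y+w_xb_y)^2]=E_2(w,b),\qquad [(x\cdot y)^2]=-S .
\end{equation}

\subsubsection{Short regular decompositions}

The next lemma is a real version of the stationarity argument in \cite[Lemma 3.2 and Corollary 3.5]{bc}. We include its proof for completeness.

\begin{lemma}\label{lem:fill}
Let a group act linearly on finite-dimensional real spaces $\Omega$ and $T$, irreducibly on $T$. Let $L:\Omega\to\operatorname{Hom}(\R^h,T)$ be a polynomial map such that some $L(\omega)$ is injective. Suppose that $F(\omega)=\operatorname{im}L(\omega)$ satisfies $F(\gamma\omega)=\gamma F(\omega)$ for all group elements $\gamma$. If $m\ge\dim T/h+h$, then $F(\omega_1)+\dots+F(\omega_m)=T$ on a nonempty Zariski-open subset of $\Omega^m$.
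\end{lemma}

\begin{proof}
Let $d_m$ be the largest dimension of a sum of $m$ spaces $F(\omega)$, and put $\Delta_m=d_{m+1}-d_m$. Call a tuple \emph{general} if each of its subtuples attains this largest dimension. This is a nonempty Zariski-open condition. For a general tuple,
\[
Z=F(\omega_0)\cap\bigl(F(\omega_1)+\dots+F(\omega_m)\bigr)
\]
has dimension $h-\Delta_m$. So $\Delta_m$ is nonincreasing, with $\Delta_0=h$.

Suppose $\Delta_{m+1}=\Delta_m<h$, and take a general tuple $(\omega_0,\dots,\omega_m,\omega_1',\dots,\omega_m')$. Adding one summand to a sum of $m$ of these spaces does not enlarge its intersection with $F(\omega_0)$. We may therefore replace the $\omega_i$, $i\ge1$, by the $\omega_i'$ one at a time without changing $Z\ne0$.

Now keep $\omega_0,\dots,\omega_m$ fixed. Each vector of $Z$ lies in $\sum_iF(\omega_i')$ for all $\omega'$ in a nonempty Zariski-open set. The vectors with this property form an invariant subspace, which must be $T$. Applying this to a basis of $T$ gives $d_m=\dim T$, and hence $\Delta_m=0$.

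Thus each value strictly between $0$ and $h$ occurs at most once among the $\Delta_m$. The value $h$ occurs at most $\dim T/h$ times. For $m$ as in the statement we get $\Delta_m=\Delta_{m+1}=0$, and so $d_m=\dim T$.
\end{proof}

\begin{lemma}\label{lem:decomp}
Let $k\ge2$. Put $S_2=S$, and $S_k=0$ for $k\ge3$. There are $m\le\kappa_kd^{k+1}+O_k(d^{\,k+\frac1{k+1}})$ and signs $\varsigma_\nu=\pm1$, all positive if $k=2$, such that the map
\[
(w_\nu,b_\nu)_{\nu\le m}\longmapsto\sum_{\nu=1}^m\varsigma_\nu E_k(w_\nu,b_\nu)-S_k\in\cQ_k
\]
has a regular zero.
\end{lemma}

\begin{proof}
Let $p=k+2$, $s=\max\{p,\lceil d^{1/(k+1)}\rceil\}$ and $t=\lceil d/s\rceil$. Setting surplus variables to zero maps the space $\cQ_k$ of dimension parameter $ts$ onto that of parameter $d$. This map respects $E_k$ and $S_k$, so it carries regular zeros to regular zeros. Since $(ts)^{k+1}=d^{k+1}+O_k(sd^k)$, we may assume $d=ts$.

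Divide the coordinates into $t$ groups of size $s$, so that $\R^d=V_1\oplus\dots\oplus V_t$, and write $V_B=\bigoplus_{i\in B}V_i$. Grade each monomial by the number of its factors, $x$ or $y$, in each group. The operator $\delta$ preserves this grading. Hence
\[
\cQ_k=\cW\oplus\bigoplus_{|A|=p}T_A ,
\]
where $T_A$ is spanned by the monomials with one factor in each group of $A$, and $\cW$ by those with at least two factors in some group.

\medskip\noindent\textbf{Step 1: The structure of $T_A$.}
Label the groups so that $A=\{1,\dots,p\}$. A monomial of $\cP_{k,2}$ in this grade is specified by one coordinate from each group, together with the pair $\{i,l\}$ of groups whose factors are $y$-variables. For $\cP_{k+1,1}$ the pair is replaced by a single index $i$, and $\delta$ sends $i$ to the sum of the pairs containing it. Therefore
\[
T_A=(\R^s)^{\otimes p}\otimes\Lambda,\qquad
\Lambda=\operatorname{span}\{e_{il}:i<l\}\Big/\Bigl\{\sum_{i<l}(\gamma_i+\gamma_l)e_{il}:\gamma\in\R^p\Bigr\}.
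\]
By Young's rule \cite{sagan}, for $p\ge4$ the permutation module on pairs is the sum of the irreducible modules of shapes $(p)$, $(p-1,1)$ and $(p-2,2)$. The subspace we divide by is a copy of $\R^p$, which is the sum of the first two. So $\Lambda$ is irreducible, of dimension $p(p-3)/2$.

The group $\mathcal G=\mathrm{GL}_s^p\rtimes\mathfrak S_p$ acts on $V_A$, and hence on $T_A$. The operators coming from $\mathrm{GL}_s^p$ span $\operatorname{End}((\R^s)^{\otimes p})\otimes1$. An invariant subspace thus has the form $(\R^s)^{\otimes p}\otimes\Lambda'$, with $\Lambda'$ invariant under $\mathfrak S_p$. It follows that $T_A$ is irreducible.

For $a\in A$ and $w,b\in V_{A\setminus a}$, let $L_a(w,b):V_a\times V_a\to T_A$ be the $T_A$-component of the differential of $E_k$ at $(w,b)$. For $\omega=(w^a,b^a)_{a\in A}$ put
\[
L(\omega)=\sum_{a\in A}L_a(w^a,b^a):\ \prod_{a\in A}(V_a\times V_a)=\R^{2ps}\longrightarrow T_A .
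\]
This map is polynomial in $\omega$, and its image is $\mathcal G$-equivariant because $E_k$ is.

We claim that some $L(\omega)$ is injective. Let $w^a$ be the sum of the $a$-th basis vectors of the groups in $A\setminus a$, and let $b^a$ be the difference of two of these vectors. This is possible because $s\ge p$. The image of $L_a$ involves only basis tensors of $(\R^s)^{\otimes p}$ with at least $p-1$ indices equal to $a$. Images for different $a$ are therefore independent, and it suffices to treat one $a$.

Take $a=p$, with $b^p$ supported in groups $1$ and $2$, and let $u=e_p^{\otimes(p-1)}$. Expanding $w_x^kb_y^2$ gives
\[
L_p(\dot w,\dot b)=2\,k!\,\bigl(-u\otimes\dot w\otimes e_{12}+u\otimes\dot b\otimes(e_{1p}-e_{2p})\bigr).
\]
Suppose $\alpha e_{12}+\beta(e_{1p}-e_{2p})=\sum(\gamma_i+\gamma_l)e_{il}$. The pairs containing $3$ give $\gamma_1=\gamma_2=\gamma_p$. Then $\alpha=\beta=-\beta$, so $\alpha=\beta=0$. The two classes are thus independent in $\Lambda$, which proves the claim.

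\medskip\noindent\textbf{Step 2: Surjectivity modulo $\cW$.}
For each set $B$ of $p-1$ groups, take
\[
m_0=\bigl\lceil (p-3)s^{p-1}/4\bigr\rceil+2ps
\]
pairs $(w,b)$ in $V_B$. Note that $m_0\ge\dim T_A/h+h$ for $h=2ps$. By Lemma~\ref{lem:fill}, for a generic choice of all these pairs, the images of the corresponding maps $L_a$ span $T_A$ for every $A$ simultaneously.

Call this choice $\omega^0$. Let $\Phi_1$ be the sum of $E_k$ over these pairs, each now allowed to vary in $\R^d\times\R^d$. Each pair in $\omega^0$ involves only $p-1$ groups, so $\Phi_1(\omega^0)\in\cW$. Varying a pair from $V_B$ in the direction $V_a$, $a\notin B$, changes $E_k$ to first order by a value of $L_a$ plus an element of $\cW$. Hence the differential of $\Phi_1$ at $\omega^0$ is surjective modulo $\cW$. The number of pairs used is
\[
\binom t{k+1}m_0\le\kappa_kd^{k+1}+O_k(d^{k+1}/s^k).
\]

\medskip\noindent\textbf{Step 3: Covering $\cW$.}
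Take a monomial with two factors in one group, and delete one of its other factors. The indices of the remaining $k+1$ factors lie in a set $J$ of $k+1$ coordinates. At most $sd^k$ sets $J$ are needed for all such monomials.

For each $J$, choose $O_k(1)$ pairs $(w,b)$ of linearly independent vectors in $\R^J$ such that, in the variables indexed by $J$, the polynomials $w_x^{k-1}b_y^2$ span $\cP_{k-1,2}$ and the polynomials $w_x^kb_y$ span $\cP_{k,1}$. This is possible by polarization. The differential of $E_k$ is
\[
(\dot w,\dot b)\longmapsto[\,k\,w_x^{k-1}b_y^2\,\dot w_x+2\,w_x^kb_y\,\dot b_y\,],
\]
so its images at the chosen pairs together span a space containing $\cW$.

If $k\ge3$, use each pair twice, with opposite signs. The sum is then $0=S_k$.

Now let $k=2$. Adding a multiple of $w$ to $b$, or rescaling either vector, is a linear change of variables that multiplies $E_2$ by a nonzero constant. It does not alter the image of the differential, so we may assume each pair is orthonormal. Complete the pair to an orthonormal basis of $\R^J$ and include the other two pairs from this basis. The three terms sum to
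\[
\tfrac12\Bigl[\sum_{i\in J}x_i^2\sum_{l\in J}y_l^2\Bigr]=\sum_{i<l,\ i,l\in J}E_2(e_i,e_l).
\]
The total is therefore $\sum_{i<l}n_{il}E_2(e_i,e_l)$ with $n_{il}\ge0$. Choose $n_*>\max n_{il}$, add the pairs $(e_i,\sqrt{n_*-n_{il}}\,e_l)$, and divide every $b$ by $\sqrt{n_*}$. The sum becomes $S$, with all signs positive.

In both cases we obtain a signed sum $\Phi_2$ of $O_k(sd^k)$ terms, and a point $\eta^0$, such that $\Phi_2(\eta^0)=S_k$ and $\operatorname{im}\Phi_2'(\eta^0)\supseteq\cW$.

\medskip\noindent\textbf{Step 4: Combining the two sums.}
The map
\[
F_\varepsilon(\omega,\eta)=\Phi_1(\omega)+\varepsilon^{-1}\bigl(\Phi_2(\eta^0+\varepsilon\eta)-S_k\bigr)
\]
is polynomial in $(\varepsilon,\omega,\eta)$, and $F_0=\Phi_1(\omega)+\Phi_2'(\eta^0)\eta$. By Steps 2 and 3, $F_0$ has a regular zero with $\omega=\omega^0$. By persistence, $\varepsilon\Phi_1+\Phi_2-S_k$ has a regular zero for some $\varepsilon>0$. We absorb $\varepsilon$ by rescaling the vectors $b$ in $\Phi_1$. The number of terms is at most $\kappa_kd^{k+1}+O_k(d^{k+1}/s^k+sd^k)$, which gives the stated bound.
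\end{proof}

\subsection{Proofs of Main Results}

\subsubsection{Proof of Lemma~\ref{lem:flat}}

\begin{proof}
The attention weights sum to one, so $Y=(1,z)W_VW_O$ lies in an affine subspace of dimension at most $d$. Wherever $Y$ is an immersion, it is a local isometry onto an open part of that subspace.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:witness}}

\begin{proof}
An immersion into $\R^D$ with $D\le d$ is a local isometry to $\R^d$, which gives the second assertion. For the first, let $\mathbf 1=(1,\dots,1)\in\R^d$, and for $\varepsilon>0$ take the units
\begin{equation}\label{eq:witness}
f\bigl[e_\nu-\mathbf 1/d,\ \varepsilon e_\nu,\ \sqrt d/\varepsilon^2\bigr]\quad(1\le\nu\le d),\qquad f\bigl[\mathbf 1/\sqrt d,\ 0,\ 0\bigr].
\end{equation}
Their Jacobian at $0$ has orthonormal columns, and $(1,\dots,1,0)/\sqrt d$ is a unit normal. Their Hessians are $\sqrt d\,x_\nu y_\nu+O(\varepsilon)$ for $\nu\le d$, and $0$ for the last unit. The second fundamental form is therefore $x\cdot y+O(\varepsilon)$. By the Gauss equation, all sectional curvatures at $0$ are $1+O(\varepsilon)$. Fix a small $\varepsilon$ and use the continuity of curvature in the point and in $\theta$.
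\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Let $\Psi:\R^d\to\R^d$ range over polynomial maps of degree at most $r+1$ with $\Psi(0)=0$ and invertible linear part $A$. Define
\[
\Theta_r(\theta,\Psi)=\jet_r\bigl(G_\theta-|\delta\Psi|^2\bigr)\in\bigoplus_{k\le r}\cP_{k,2}.
\]
If we vary $\Psi$ by a homogeneous map $\zeta$ of degree $k+1$, with $k\le r$, the first variation of $\Theta_r$ is
\begin{equation}\label{eq:gauge}
-2\,\delta(Ay\cdot\zeta)+\text{terms of degree greater than $k$ in $x$}.
\end{equation}
The leading term ranges over all of $\delta\cP_{k+1,1}$. For $k=r\ge1$ it is the exact change in $\Theta_r$.

\begin{lemma}[A regular realization of the flat metric]\label{lem:regular}
For each $r\ge2$ there is a width $D\le\kappa_rd^{r+1}+O_r(d^{\,r+\frac1{r+1}})$, independent of $\sigma$, at which $\Theta_r$ has a regular zero whose vectors $b_\nu$ span $\R^d$.
\end{lemma}

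\begin{proof}
\textbf{Step 1: Prescribing curvature near zero.}
If $\mu_\theta$ is an immersion at $0$, let $H_\theta(x,y)$ be the normal component of its Hessian there, and put
\[
\mathcal R(\theta)=\bigl[\,|H_\theta(x,y)|^2\,\bigr]\in\cQ_2 .
\]
This is a smooth function of the gradients and Hessians of the units.

Take the $d+1$ units \eqref{eq:witness}, together with $m$ further units $f[\varepsilon b_\nu,w_\nu/\varepsilon,0]$, where $m$ comes from Lemma~\ref{lem:decomp} with $k=2$. A unit $f[\varepsilon b,w/\varepsilon,0]$ has gradient $\varepsilon b$ and Hessian $b_xw_y+w_xb_y$. All gradients and Hessians are thus polynomial in $(\varepsilon,w_\nu,b_\nu)$, and the Jacobian always has rank $d$. So $\mathcal R$, as a function of these variables, extends smoothly to $\varepsilon=0$.

At $\varepsilon=0$ the $m$ new coordinate directions are normal. By \eqref{eq:squares},
\[
\mathcal R\big|_{\varepsilon=0}=[(x\cdot y)^2]+\sum_\nu E_2(w_\nu,b_\nu)=\sum_\nu E_2(w_\nu,b_\nu)-S .
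\]
Lemma~\ref{lem:decomp} and persistence give a regular zero for small $\varepsilon>0$. By the chain rule, the corresponding parameter $\theta^0$ is a regular zero of $\mathcal R$. By \eqref{eq:unit}, the affine factors of the first $d$ units have slopes $-\sqrt d\,e_\nu/(\tau\varepsilon)+O(1)$. These span $\R^d$ for small $\varepsilon$.

\medskip\noindent\textbf{Step 2: The case $r=2$.}
For $\theta$ near $\theta^0$, let the columns of $O_\theta$ be an orthonormal basis of the tangent space of $\mu_\theta$ at $0$, chosen smoothly in $\theta$. Let $\Psi_\theta$ be the cubic Taylor polynomial of $O_\theta^\top(\mu_\theta-\mu_\theta(0))$, and let $A_\theta$ be its linear part. The normal component of $\mu_\theta$ has zero derivative at $0$. Hence, for homogeneous cubic $\zeta$,
\[
\Theta_2(\theta,\Psi_\theta+\zeta)=|H_\theta(x,y)|^2-2\,\delta(A_\theta y\cdot\zeta)\in\cP_{2,2}.
\]
The class of the right side is $\mathcal R(\theta)$. So it vanishes at $\theta^0$ for a suitable $\zeta$, and its differential in $(\theta,\zeta)$ there is onto $\cP_{2,2}$. By \eqref{eq:gauge} and $\cQ_0=\cQ_1=0$, varying the linear and quadratic parts of $\Psi$ covers degrees $0$ and $1$. Thus we have a regular zero of $\Theta_2$.

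\medskip\noindent\textbf{Step 3: From $k-1$ to $k\ge3$.}
For $f=b_x\,\sigma(c+w_x)$ we have
\[
(\delta f)^2=\delta\bigl(b_xb_y\,\sigma(c+w_x)^2\bigr)+b_x^2w_y^2\,\sigma'(c+w_x)^2 .
\]
By \eqref{eq:classes}, its part of degree $k$ in $x$ has class
\[
\frac2{k!}\,\bigl((\sigma')^2\bigr)^{(k-2)}(c)\,E_k(w,b).
\]
Take $m$ and the signs $\varsigma_\nu$ from Lemma~\ref{lem:decomp}. By Lemma~\ref{lem:gate}(b), choose $c_\nu$ so that this scalar coefficient has sign $\varsigma_\nu$. Let $f_\nu$ be the corresponding units, with free parameters $\eta=(w_\nu,b_\nu)_\nu$. Let $\Xi_l(\eta)$ be the part of $\sum_\nu(\delta f_\nu)^2$ of degree $l$.

Rescaling the $b_\nu$ in Lemma~\ref{lem:decomp} shows that $\eta\mapsto[\Xi_k(\eta)]$ has a regular zero. It therefore attains every small value at a point where its differential is surjective. It is homogeneous of degree two in the $b_\nu$, so it attains \emph{every} value in $\cQ_k$ at such a point.

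Let $(\theta^0,\Psi^0)$ be the regular zero of $\Theta_{k-1}$, and append the units $\varepsilon^{1+k/2}f_\nu(x/\varepsilon)$ with $\varepsilon>0$. They have the form \eqref{eq:uniform}. The map $\Theta_k$ of the enlarged block is
\[
F_\varepsilon(\theta,\Psi,\eta)=\Theta_k(\theta,\Psi)+\sum_{l\le k}\varepsilon^{k-l}\,\Xi_l(\eta),
\]
which extends smoothly to $F_0=\Theta_k(\theta,\Psi)+\Xi_k(\eta)$.

The polynomial $\Theta_k(\theta^0,\Psi^0)$ lies in $\cP_{k,2}$. Choose $\eta$ so that $[\Xi_k(\eta)]$ cancels its class and the differential of $[\Xi_k]$ is surjective. By \eqref{eq:gauge}, adding a term $\zeta$ of degree $k+1$ to $\Psi^0$ removes what remains. This gives a zero of $F_0$.

Variations of $(\eta,\zeta)$ cover $\cP_{k,2}$ and leave the lower degrees unchanged. Variations of $(\theta,\Psi)$ cover the lower degrees by induction. The zero is therefore regular, and it persists for small $\varepsilon>0$. The spanning condition is open, so it persists too.

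The total width is $d+1$ plus the numbers $m$ for $k=2,\dots,r$. Those with $k<r$ contribute $O_r(d^r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Zero units can always be appended, so it suffices to use the width in Lemma~\ref{lem:regular}. Choose a chart centered at $o$ with $g(0;y)=|y|^2$. Invertible affine changes of $z$ and of $q$ do not alter the family \eqref{eq:block}. By nondegeneracy we may thus assume that both vanish at $0$ and have the identity as Jacobian there. Put
\[
z^\lambda(x)=z(\lambda x)/\lambda,\qquad q^\lambda(x)=q(\lambda x)/\lambda,\qquad g^\lambda(x;y)=g(\lambda x;y).
\]
These are smooth in $(\lambda,x)$, with $z^0(x)=q^0(x)=x$ and $g^0=|y|^2$. Let $\mu^\lambda_\theta$ be given by \eqref{eq:block} with $z^\lambda,q^\lambda$ in place of $z,q$. The map
\[
(\theta,\Psi)\longmapsto\jet_r\bigl(|\delta\mu_\theta^\lambda|^2-\Psi^*g^\lambda\bigr)
\]
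depends smoothly on $\lambda$ and equals $\Theta_r$ at $\lambda=0$. By persistence, for some $\lambda>0$ it has a zero $(\theta,\Psi)$ whose vectors $b_\nu$ span $\R^d$.

Set $\mu(\phi)=\lambda\mu^\lambda_\theta(\phi/\lambda)$ and $\psi(\phi)=\lambda\Psi(\phi/\lambda)$. Then
\[
\mu_\nu(\phi)=\bigl(\lambda a_\nu+b_\nu\cdot z(\phi)\bigr)\,\sigma\bigl(c_\nu+\lambda^{-1}w_\nu\cdot q(\phi)\bigr),
\]
so $\mu$ is a gated output for the given pattern. Moreover
\[
(g_\mu-\psi^*g)(\phi;y)=\bigl(|\delta\mu_\theta^\lambda|^2-\Psi^*g^\lambda\bigr)(\phi/\lambda;y),
\]
which has zero $r$-jet. The ungated output is an immersion near $0$ because the $b_\nu$ span $\R^d$. It is flat by Lemma~\ref{lem:flat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The output depends smoothly on the matrices $W_QW_K^\top$, $W_VW_O$ and $W_G$, which have $(d+1)^2+2(d+1)D$ entries in all. A realized jet equals $\jet_r(\psi^{-1})^*g_\mu$. This is a smooth function of those entries and of the $(r+1)$-jet of $\psi^{-1}$. By the hypothesis and the definition of $N_r(d)$, the domain of this function has smaller dimension than its target. Its image is therefore a null set.
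\end{proof}

\subsubsection{Proofs of Corollaries~\ref{cor:width} and~\ref{cor:noexact}}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
Theorem~\ref{thm:main}(i) gives the upper bound. Part (ii) gives the lower bound
\[
\frac{N_r(d)-(d+1)^2}{2(d+1)}=\kappa_rd^{r+1}+O_r(d^r).
\]
In normal coordinates, $2$-jets of metrics correspond bijectively to algebraic curvature tensors. The second statement is thus the case $r=2$, where $\kappa_2=1/24$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noexact}]
We have
\[
N_r(d)=d+d\binom{d+r}r\frac{(r-1)d-(r+1)}{2(r+1)},
\]
which tends to infinity with $r$. For each $D$, choose $r$ so that Theorem~\ref{thm:main}(ii) applies; its proof does not use nondegeneracy. That proof places the realized $r$-jets in a countable union of compact null sets, which is meagre. Its preimage in the Baire space of formal Taylor series of metrics is meagre too, because truncation is continuous and open. Some formal series avoids all these sets, for $D=1,2,\dots$. By Borel's lemma it is the Taylor series of a smooth metric.
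\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:patch}}

\begin{proof}
We may assume $r\ge d+5$. Write $\|\cdot\|_k$ for the $C^k(\B)$ norm. Let $\cC$ be the set of smooth symmetric $2$-tensors on $\B$ that are $C^r$ limits of tensors $G_\theta$ of any widths. Concatenating and scaling units shows that $\cC$ is a convex cone. We first show that it has an interior point.

\medskip\noindent\textbf{Step 1: Superpositions of units.}
Let $\iota=(\xi,b,a,s)$ range over $\xi\in\mathbb Z^d$, $b\in\{e_l+e_m:l\le m\}$, $a\in\{0,1\}$ and $s=\pm1$. Put
\[
w=s\xi,\qquad \ell=a+b_x,\qquad \langle\xi\rangle=1+|\xi|,\qquad \rho=T\langle\xi\rangle,
\]
where $T\ge1$ will be chosen later. Constants in Steps 1 and 2 do not depend on $T$ or $\iota$. The unit $\ell\,\sigma(c+w_x)$ has metric
\[
u_c=b_y^2\,\sigma^2+\ell\,b_yw_y\,(\sigma^2)'+\ell^2w_y^2\,(\sigma')^2,
\]
with the functions of $\sigma$ evaluated at $c+w_x$. Fix a smooth compactly supported $\chi:\R\to[0,1]$ equal to $1$ on $[-2,2]$, and define
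\[
P_\iota=\int\chi(c/\rho)\,u_c\,dc,\qquad Z_\iota=\int\chi(c/\rho)\,e^{-isc}\,u_c\,dc .
\]
Approximation by Riemann sums shows that
\begin{equation}\label{eq:cone}
tP_\iota+\operatorname{Re}(\omega Z_\iota)\in\cC\qquad\text{whenever }\omega\in\mathbb C,\ |\omega|\le t .
\end{equation}
After the substitution $c\mapsto c-w_x$, derivatives in $x$ fall only on $\ell$ and $\chi$. Since $|w|\le\rho$, this gives $\|P_\iota\|_k\le C_k\rho^3$ for all $k$. Hence $P=\sum_\iota\langle\xi\rangle^{-d-4}P_\iota$ is smooth and belongs to $\cC$.

The substitution $t=\sigma(c)$ turns the following two integrals into beta integrals:
\[
\alpha_s:=\int e^{-isc}(\sigma^2)'\,dc=\Gamma(2-is)\Gamma(1+is)\ne0,\qquad
\int e^{-isc}(\sigma')^2\,dc=\frac{1+is}6\,\alpha_s .
\]
We claim that, for every $k$,
\begin{equation}\label{eq:Z}
\|Z_\iota-Z^\infty_\iota\|_k\le \frac{C_k}T,\qquad
Z_\iota^\infty:=s\alpha_s\,e^{i\xi_x}\Bigl(-i\,b_y^2+\ell\,b_y\xi_y+\frac{s+i}6\,\ell^2\xi_y^2\Bigr).
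\end{equation}
If $|c|\ge2\rho$ and $x\in\B$, then $|c+w_x|\ge\rho$. The functions $(\sigma^2)'$ and $(\sigma')^2$ decay exponentially, along with all their derivatives. Removing the cutoff from their integrals therefore costs $O_k(\rho^{k+2}e^{-\rho})$ in $C^k$.

Integration by parts turns the coefficient of $b_y^2$ in $Z_\iota$ into
\[
\frac1{is}\int e^{-isc}\Bigl(\chi(c/\rho)\,(\sigma^2)'(c+w_x)+\rho^{-1}\chi'(c/\rho)\,\sigma^2(c+w_x)\Bigr)dc .
\]
The first summand is handled as above. In the second, we may replace $\sigma^2(c+w_x)$ by the indicator of $c>0$, with the same exponentially small error. This leaves a multiple of $\int_0^\infty\chi'(v)e^{-is\rho v}dv=O(1/\rho)$, which is constant in $x$. This proves \eqref{eq:Z}.

Comparing the two values of $s$ isolates $e^{i\xi_x}\ell^2\xi_y^2$ and $e^{i\xi_x}(-ib_y^2+\ell b_y\xi_y)$. Using also the two values of $a$, we see that
\begin{equation}\label{eq:atoms}
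e^{i\xi_x}b_x^2\xi_y^2\qquad\text{and}\qquad e^{i\xi_x}b_y\xi_y
\end{equation}
are linear combinations of the four tensors $Z^\infty_\iota$ with the given $(\xi,b)$. The coefficients are absolute constants.

\medskip\noindent\textbf{Step 2: An interior point.}
The forms $b_y^2$ are a basis of the quadratic forms, so any smooth symmetric tensor can be written $h=\sum_bh_b(x)b_y^2$. The identity
\[
h_b\,b_y^2=\tfrac12b_x^2\,\delta^2h_b+\delta\bigl(h_bb_xb_y-\tfrac12b_x^2\,\delta h_b\bigr)
\]
gives $h=\sum_b(\tfrac12b_x^2\delta^2h_b+b_y\delta\zeta_b)$, with smooth functions $\zeta_b$ satisfying $\|\zeta_b\|_{r-1}\le C\|h\|_r$.

There is a linear extension operator from $\B$ that is bounded in every $C^k$ norm \cite{seeley}. Use it and a cutoff to extend $h_b$ and $\zeta_b$ to smooth $2\pi$-periodic functions, and expand these in Fourier series. This expresses $h$ through the tensors \eqref{eq:atoms}. Thus
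\[
h=\sum_\iota\omega_\iota Z_\iota^\infty,\qquad|\omega_\iota|\le C_*\langle\xi\rangle^{-d-4}\|h\|_r ,
\]
with convergence in every $C^k$.

Put $h'=\operatorname{Re}\sum_\iota\omega_\iota Z_\iota$. By \eqref{eq:Z}, $h'$ is smooth and $\|h-h'\|_r\le C\|h\|_r/T$. Fix $T$ so that this is at most $\|h\|_r/2$. By \eqref{eq:cone}, $C_*\|h\|_rP+h'\in\cC$. Apply the same step to $h-h'$, iterate, and sum. Since $P\in\cC$, we obtain $2C_*P+h\in\cC$ for all smooth $h$ with $\|h\|_r\le1$. Polynomials are dense in $C^r(\B)$, so there is a polynomial tensor $P_0$ such that
\begin{equation}\label{eq:interior}
P_0+h\in\cC\qquad\text{for all smooth $h$ with }\|h\|_r\le\tfrac12 .
\end{equation}

\medskip\noindent\textbf{Step 3: Absorbing the Taylor remainder.}
Choose $k\ge\max\{r,\deg_xP_0\}$, and define $g^\lambda$ as in the proof of Theorem~\ref{thm:main}(i). The map
\[
(\theta,\Psi)\longmapsto\jet_k\bigl(\Psi^*g^\lambda-G_\theta\bigr)-\lambda^{2k+1}P_0(x/\lambda^2;y)
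\]
is smooth in $\lambda$ and equals $-\Theta_k$ at $\lambda=0$. By Lemma~\ref{lem:regular} and persistence, it has zeros $(\theta_\lambda,\Psi_\lambda)$ that converge to a regular zero of $\Theta_k$ as $\lambda\to0$.

The tensors $\Delta_\lambda=\Psi_\lambda^*g^\lambda-G_{\theta_\lambda}$ are bounded in $C^{k+1}(\B)$ for small $\lambda>0$. Taylor's theorem gives
\[
\lambda^{-2k-1}\Delta_\lambda(\lambda^2x;y)=P_0(x;y)+O(\lambda)\qquad\text{in }C^r(\B).
\]
By \eqref{eq:interior}, $\Delta_\lambda(\lambda^2x;y)\in\cC$ for small $\lambda>0$. The tensor $G_{\theta_\lambda}(\lambda^2x;y)$ is also in $\cC$, since it is the metric of the gated output $\lambda^{-2}\mu_{\theta_\lambda}(\lambda^2x)$. Set $\psi(x)=\lambda\Psi_\lambda(\lambda^2x)$. Then
\[
\psi^*g(x;y)=\lambda^6\,(G_{\theta_\lambda}+\Delta_\lambda)(\lambda^2x;y)\in\cC .
\]
Finally, $\lambda^{-3}\psi$ converges in $C^1(\B)$ to an invertible linear map. So $\psi$ is an embedding for small $\lambda$, and fixing one such $\lambda$ completes the proof.
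\end{proof}

\end{document}
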